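# Energy limits for quickest quantum change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent quantum samples, the optimal delay in detecting a change is fixed by a relative entropy and counted in samples. We determine the limit that energy places on the delay in physical time. The stream is carried by an arbitrary one-way quantum medium, initially in a ground or thermal state, and the probability of a false alarm by time $t$ is at most $t/T_{\rm FA}$. At zero temperature, for every detector and every finite $T_{\rm FA}$, the mean delay $\bar\tau$ obeys $2\pi E\bar\tau\ge\hbar\log(T_{\rm FA}/7\bar\tau)$ if the source has mean energy at most $E$, and $\frac{9\pi}{8}P\bar\tau^2\ge\hbar\log(T_{\rm FA}/7\bar\tau)$ if it has mean power at most $P$. We give the corresponding bound at every temperature. A suitable source and detector attain the power bound asymptotically, at any temperature, in every medium satisfying three regularity conditions, for example a one-way transmission line. In these media at zero temperature, every periodic train of smooth, non-overlapping unitary pulses has optimal delay asymptotic to $\sqrt{\hbar\log T_{\rm FA}/\pi P}$, whatever the pulse shape.

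---

An alarm should ring soon after a change and rarely before one. Sequential analysis quantifies this conflict: for independent observations, the least possible mean delay grows like the logarithm of the false alarm time [1–3].

Fanizza, Hirche and Calsamiglia [4] found the quantum form of this law. If independent samples change from $\rho$ to $\sigma$, the optimal delay is asymptotically $\log T_{\rm FA}/D(\sigma\|\rho)$ samples. Unknown post-change states are treated further in [5]. This law does not limit the delay in seconds, since nothing in it fixes the duration of a sample. For pure $\rho$ it even allows a finite delay with no false alarms. A physical stream, however, is an excitation of a field. The time slots of a field are correlated even in its ground state, and positivity of energy makes dark counts unavoidable [6,7]. The ultimate limit therefore belongs to the non-i.i.d. regime that [4] leaves open.

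Related bounds are known for a region fixed in advance. Falcone and Conti [8] bound the click probability of a local detector in terms of its dark counts. Modern forms of the Bekenstein bound relate local relative entropy to energy [9,10]. Closest to our converse is the bound, by $2\pi$ times the energy, on the growth rate of the relative entropy of a half-line [11–13]. Applied at each time separately, it gives the right order of the delay, but loses a factor of $2$ under an energy constraint and $\sqrt2$ under a power constraint. There are also energy bounds on communication [14–16] and on arrival times [17], which do not concern the false alarm trade-off.

The main contribution of this work is an inequality that bounds the evidence collected at a *random* stopping time by the work of the source. It gives a lower bound on the delay at every finite false alarm time and every temperature. We also construct sources and detectors that attain the bound asymptotically under a power constraint. To leading order, the optimum depends neither on the number of modes of the medium nor on its interactions.

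We first describe the model and state the two main theorems. Each is then proved in its own section, with the analytic steps given in the Supplemental Material (SM). We then solve the problem for a given steady source, and close with open questions.

*Setting and results*:— We set $\hbar=1$ and use natural logarithms. A *medium* consists of a Hilbert space $\mathcal H$, a time evolution $U_t=e^{itH}$, a unit vector $\Omega$ with $H\Omega=0$, and von Neumann algebras $\mathcal M_t=U_t\mathcal M_0U_t^*$ that increase with $t$. The algebra $\mathcal M_t$ contains what has reached the detector by time $t$. We write $\omega(Y)=\langle\Omega,Y\Omega\rangle$ and $\alpha_t(Y)=U_tYU_t^*$, and a prime on an algebra denotes its commutant.

All $\mathcal M_t$ lie in a von Neumann algebra $\mathcal A$, and the medium is in equilibrium at inverse temperature $\beta$:

- For $\beta=\infty$, this means $H\ge0$ and $\mathcal A=B(\mathcal H)$.
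- For $\beta<\infty$, it means that $\Omega$ is cyclic and separating for $\mathcal A$, with modular operator $e^{-\beta H}$. This is the KMS condition, with $\Omega$ a purified thermal state.

A *source* applies unitaries $u_j\in\mathcal A\cap\mathcal M_{s_j}'$, where $0\le s_1<s_2<\cdots$ and $s_j\to\infty$. The commutation with $\mathcal M_{s_j}$ expresses one-way propagation: $u_j$ is not felt before time $s_j$, and the detector does not act back on the source. Put $\Psi_j=u_j\cdots u_1\Omega$, and assume $\langle\Psi_j,|H|\Psi_j\rangle<\infty$. The mean work after $j$ steps is $W_j=\langle\Psi_j,H\Psi_j\rangle$. We set $W(s)=W_j$ on $[s_j,s_{j+1})$, and $W(s)=0$ for $s<s_1$.

The unitaries may depend on a finite random seed, over which $W$ and all probabilities are averaged. Ancillas can be included in $\mathcal H$. At finite temperature they too start in equilibrium. The source has *energy at most $E$* if $W(s)\le E$ for all $s$, and *power at most $P$* if $W(s)\le Ps$ for all $s$. A change at time $\nu\ge0$ means that the unitaries $\alpha_\nu(u_j)$ are applied.

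A *detector* is an increasing right-continuous family $F_t\in\mathcal M_t$, $t\ge0$, with $0\le F_t\le1$. Here $F_t$ is the effect of the event that the alarm time $T$ is at most $t$. Every sequence of adaptive, weak or collective measurements defines such a family. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for a change at $\nu$, with $\nu=\infty$ for no change. We require

$$\mathbb P_\infty(T\le t)\le t/T_{\rm FA}\qquad\text{for all }t\ge0, \tag{1}$$

and measure the delay by

$$\bar\tau=\sup_{\nu\ge0:\ \mathbb P_\infty(T>\nu)>0}\mathbb E_\nu[T-\nu\mid T>\nu]. \tag{2}$$

Condition (1) holds for any detector with stationary dark count rate $1/T_{\rm FA}$, and for the CUSUM test [1] with threshold $\log T_{\rm FA}$. It replaces the constraint on $\mathbb E_\infty T$ used in [4], which would be inadequate here. Under that constraint, a detector correlated with the source could ring at once except on a rare event, on which the source spends its whole budget. Our detectors also satisfy $\mathbb E_\infty T\ge T_{\rm FA}$. They record only "stop" or "continue", so for them $\bar\tau$ equals the stricter delay $\bar\tau^\star$ of [4].

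Elements of $\mathcal M[s,t]:=\mathcal M_s'\cap\mathcal M_t$ are said to be *localized* in $[s,t]$. For achievability we assume that the medium is *regular*:

1. $\Omega$ is cyclic and separating for $\mathcal M_0$ (the Reeh–Schlieder property).
2. $\bigcap_t\mathcal M_t=\mathbb C1$.
3. $\mathcal M[s,t]\ne\mathbb C1$ for some $s<t$.

The chiral boson field, which describes an ideal one-way transmission line, is regular at every temperature. So is every nontrivial local chiral conformal field theory in its vacuum.

Define

$$G(r)=\beta\big(1-e^{-2\pi r/\beta}\big),\qquad C(v)=\max_{r\ge0}\,(v-r)G(r), \tag{3}$$

with $G(r)=2\pi r$ for $\beta=\infty$, and let

$$\tau_\beta(p)=\max_{a>0}\Big[a-p\int_0^aC(v)\,dv\Big]. \tag{4}$$

Write $L=\log T_{\rm FA}$, in a fixed unit of time. In the asymptotic statements below, $\beta$ is fixed and $L\to\infty$. The power $P>0$ may be fixed, or may vary subject to $|\log P|=O(\log L)$.

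**Theorem 1 (Achievability).** *In every regular medium there are sources of power at most $P$ and detectors satisfying (1) such that $\bar\tau\le(1+o(1))\,\tau_\beta(P/L)$.*

No other medium, source or detector does better.

**Theorem 2 (Optimality).** *For every medium, every source, every detector satisfying (1), and every $0<a<T_{\rm FA}$,*

$$\bar\tau\ \ge\ a-\frac{\int_0^aC'(a-s)W(s)\,ds+a/2}{\log(T_{\rm FA}/a)}. \tag{5}$$

*In particular, power at most $P$ implies $\bar\tau\ge(1-o(1))\,\tau_\beta(P/L)$. At zero temperature, sources of energy at most $E$, respectively power at most $P$, satisfy*

$$2\pi E\,\bar\tau\ \ge\ \log\frac{T_{\rm FA}}{7\bar\tau},\qquad \frac{9\pi}{8}P\,\bar\tau^{\,2}\ \ge\ \log\frac{T_{\rm FA}}{7\bar\tau}. \tag{6}$$

At zero temperature $C(v)=\pi v^2/2$, while at finite temperature $C(v)\sim\beta v$ for large $v$. Restoring $\hbar$, the optimal delay at fixed power in any regular medium is therefore

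$$\bar\tau\sim\sqrt{\frac{8\hbar\log T_{\rm FA}}{9\pi P}}\quad(\beta=\infty),\qquad\bar\tau\sim\frac{\log T_{\rm FA}}{2\beta P}\quad(\beta<\infty). \tag{7}$$

The function $\tau_\beta$ gives the full crossover, which occurs at delays of order $\hbar\beta$.

*Achievability*:— We use two lemmas, proved in the SM. The first says that one unit of work can buy $G(r)$ units of evidence, if the detector waits for a time $r$.

**Lemma 1.** *Let the medium be regular and $0<\epsilon\le1$. There is $\kappa(\epsilon)\ge2$ such that, for all large $h$ and all $r>0$, there are a unitary $V\in\mathcal M[0,r]$ with $V\Omega\in\operatorname{Dom}H$ and a projection $\Pi\in\mathcal M[r-\kappa(\epsilon)r,\,r]$ satisfying*

$$\langle V\Omega,HV\Omega\rangle\le\frac{(1+\epsilon)h}{G(r)},\qquad\omega(\Pi)\le e^{-h},\qquad\|(1-\Pi)V\Omega\|=o(1).$$

*The last estimate holds as $h\to\infty$, uniformly in $r$.*

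We call $V$ a burst with evidence $h$ and lag $r$, and $\Pi$ its test. The second lemma controls repeated misses, although they are correlated.

**Lemma 2.** *In a regular medium, let $Q$ be a projection localized in an interval of length $b$, with $\omega(Q)\le1/72$. Then*

$$\sum_{n\ge1}\omega\Big(\prod_{j=1}^n\alpha_{jb}(Q)\Big)\le6\,\omega(Q).$$

The maximizer $r(v)$ in (3) solves $v-r=G(r)/G'(r)$. Hence both $r(v)$ and $v-r(v)$ increase with $v$, and $C$ is convex with $C'(v)=G(r(v))$.

Put $p=P/L$. The maximizer $a$ in (4) solves $pC(a)=1$. Convexity gives $p\int_0^aC\le a/2$, so

$$a/2\le\tau_\beta(p)\le a. \tag{8}$$

Since $\frac v2G(\frac v2)\le C(v)\le vG(v)$, we also have $|\log a|=O(\log L)$ and $L/G(a)\le Pa$.

We now build the source. Fix $0<\epsilon<1/3$ and an integer $k\ge1$. Let

$$v_i=ia/k,\qquad r_i=r(v_i),\qquad q_i=p\,[C(v_i)-C(v_{i-1})].$$

The $q_i$, for $1\le i\le k$, sum to one. With probability $q_i$, the source emits one burst with evidence $(1+\epsilon)L$ and lag $r_i$, starting at time $(1+\epsilon)^2(a-v_{i-1})$. Let $\Pi_i$ be its test.

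By convexity, $q_i\le pG(r_i)a/k$, so each value of $i$ contributes at most $(1+\epsilon)^2Pa/k$ to the mean work. The starting times are the first $k$ positive multiples of $(1+\epsilon)^2a/k$. The power is therefore at most $P$.

The test $\Pi_i$ is due at time $t_i=(1+\epsilon)^2(a-v_{i-1})+r_i\le3a$ after the change. On $[v_{i-1},v_i]$ we have $C(v)\le(v_i-r_i)C'(v)$. Thus $p\int_0^aC\le\sum_iq_i(v_i-r_i)$, and

$$\sum_iq_it_i\le(1+\epsilon)^2\big[\tau_\beta(p)+a/k\big]. \tag{9}$$

To guard against a miss, the source continues with backup bursts. Take $V_*$ and $\Pi_*$ from Lemma 1 with $\epsilon=1$, evidence $3L$ and lag $a$. The work of $V_*$ is at most $6Pa$. Put $\eta=1/\lceil e^{\sqrt L}\rceil$, and let $b$ be a multiple of $\eta$ between $(\kappa(1)+6)a$ and $(\kappa(1)+7)a$. The source emits $\alpha_{jb}(V_*)$ for every $j\ge1$. Work adds for separated pulses, by Eq. (S4) of the SM. Hence $W(jb)\le2Pa+6jPa\le Pjb$, and the power constraint still holds.

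The detector knows neither $\nu$ nor the seed. It must run all the tests at all times, and these do not commute. We combine them by setting

$$X=L\sum_{i=1}^k\alpha_{-r_i}(\Pi_i)+e^{3L/2}\alpha_{-a}(\Pi_*),\qquad R_t=\sum_{1\le l\le t/\eta}\alpha_{l\eta}(X),\qquad F_t=1-(1+R_t)^{-1} \tag{10}$$

for $t<2T_{\rm FA}$, and $F_t=1$ afterwards. Inversion reverses the operator order, so $F_t$ is increasing. It is realized by weak measurements whose "continue" Kraus operators are $(1-F_{l\eta})^{1/2}(1-F_{(l-1)\eta})^{-1/2}$.

For $t<2T_{\rm FA}$,

$$\omega(F_t)\le\omega(R_t)\le\frac t{T_{\rm FA}}\cdot\frac{kLe^{-\epsilon L}+e^{-L/2}}\eta=o(1)\,\frac t{T_{\rm FA}}.$$

For large $L$ this gives (1) and $\mathbb E_\infty T\ge T_{\rm FA}$. It also gives $\mathbb P_\nu(T>\nu)=1-o(1)$, uniformly in $\nu<2T_{\rm FA}$.

Fix $\nu$ and the seed $i$, and move the origin of time to $\nu$. Each test occurs in (10) late by some offset $x\in[0,\eta)$, and this offset is the same for all backups. For a unitary excitation $\Psi$ with work $w$,

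$$\|(U_x-1)\Psi\|^2\le2x\langle\Psi,|H|\Psi\rangle\le2\eta\,(w+2/\beta). \tag{11}$$

At finite temperature, the last step uses $\|e^{-\beta H/2}\Psi\|=1$. The work of each burst is polynomially bounded in $L$, so the offset changes its miss probability by $o(1)$.

Discarding terms of $R_t$ can only increase $1-F_t$. Keeping the one term that matches the first burst gives $\mathbb P_\nu(T-\nu>t_i+\eta\mid i)\le o(1)+1/L$.

Alternatively, keep the terms that match the first $n$ backups. These tests commute with each other, and each commutes with every burst except its own. With $Q=V_*^*(1-\alpha_x(\Pi_*))V_*$, we obtain

$$\mathbb P_\nu\big(T-\nu>(n+1)b\mid i\big)\le\omega\Big(\prod_{j=1}^n\alpha_{jb}(Q)\Big)+e^{-3L/2}. \tag{12}$$

The projection $Q$ is localized in an interval of length $b$, and $\omega(Q)=o(1)$. Integrating these tail bounds and using Lemma 2,

$$\mathbb E_\nu[(T-\nu)_+\mid i]\le t_i+\eta+2b\cdot o(1)+6b\,\omega(Q)+2e^{-L/2}=t_i+o(b), \tag{13}$$

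uniformly in $\nu$. Average over $i$, divide by $\mathbb P_\nu(T>\nu)$, and use (8), (9) and $b=O(a)$. Letting $\epsilon\to0$ and $k\to\infty$ slowly enough proves Theorem 1. ∎

*Optimality*:— The converse follows from an inequality that gives evidence a price in work. The price depends on when the evidence is obtained.

**Theorem 3.** *Let $c:[0,\infty)\to[0,\infty)$ be nonincreasing and vanish on $[a,\infty)$. Let $\Theta:[0,\infty]\to[0,\infty)$ be nonincreasing, with*

$$\Theta(t)\,G(t-s)\le c(s)\qquad\text{for }0\le s<t<\infty. \tag{14}$$

*Then, for every medium, source and detector, and every bounded real Borel function $\phi$,*

$$\sum_j\big[c(s_j)-c(s_{j+1})\big]W_j\ \ge\ \mathbb E_0\big[\Theta(T)\phi(T)\big]-\mathbb E_\infty\big[\Theta(T)(e^{\phi(T)}-1)\big]. \tag{15}$$

To see what this means, let the source have energy at most $E$, and let $T$ have densities $f_0$ and $f_\infty$ under $\mathbb P_0$ and $\mathbb P_\infty$. Take $c=\mathbf 1_{[0,a)}$, let $\Theta$ increase to $1/G$ as $a\to\infty$, and optimize over $\phi$. This gives

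$$E\ \ge\ \int_0^\infty\Big(f_0\log\frac{f_0}{f_\infty}-f_0+f_\infty\Big)\frac{dt}{G(t)}. \tag{16}$$

A unit of relative entropy delivered at time $t$ thus costs at least $1/G(t)$. At late times this is the temperature, as in the second law. At early times it is $\hbar/2\pi t$, even in the vacuum. The function $G$ is known from the modular flow of a thermal half-line [18].

The proof, given in the SM, postpones each operation of the source by a different complex time. For large real postponements, causality makes the early alarm statistics equal to those of equilibrium. For small imaginary postponements, the state changes at a rate given by the work. The maximum principle compares the two. Arguments that combine causality with analyticity appear in [7,19]. The additional ingredients here are the unequal postponements and an analytic weight that depends on the alarm time.

To prove Theorem 2, choose

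$$\Theta(t)=(a-t)_+,\qquad c(s)=C\big((a-s)_+\big),\qquad\phi\equiv\log(T_{\rm FA}/a).$$

Condition (14) holds by the definition of $C$. The left side of (15) equals $\int_0^aC'(a-s)W(s)\,ds$.

By (1), $\mathbb P_0(T>0)=\mathbb P_\infty(T>0)=1$, so $\mathbb E_0\Theta(T)\ge a-\bar\tau$. Again by (1),

$$\mathbb E_\infty\Theta(T)=\int_0^a\mathbb P_\infty(T\le t)\,dt\le\frac{a^2}{2T_{\rm FA}}.$$

Substituting these into (15) gives (5).

The integral in (5) is at most $EC(a)$ under the energy constraint, and at most $P\int_0^aC$ under the power constraint. In the second case, take $a$ to be the maximizer in (4) for $p=P/L$. Then $\log(T_{\rm FA}/a)\sim L$, and (8) gives $\bar\tau\ge(1-o(1))\tau_\beta(P/L)$.

For (6), use $C(v)=\pi v^2/2$ and take $a=2\bar\tau$ and $a=3\bar\tau/2$, respectively. This gives (6) with $2e$ and $\frac32e^{3/2}$ in place of $7$, and both are smaller than $7$. If the chosen $a$ is not below $T_{\rm FA}$, then (6) is trivial. ∎

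*Change point with steady sources*:— Theorem 1 optimizes over the source. In [4] the post-change state is given, and the same preparation is repeated in every time slot. The analogue here is a *steady source*, which applies $\alpha_{j\ell}(u)$ for $j=0,1,2,\dots$, where $u$ is a unitary localized in a compact subinterval of $(0,\ell)$. Its long-run power is $P=\langle u\Omega,Hu\Omega\rangle/\ell$.

We call $u$ *smooth* if $u\Omega$ lies in the domains of $H$ and of the generator $K_0$ of time dilations, defined in the SM. Coherent pulses with a smooth, compactly supported profile are examples.

**Theorem 4.** *In a regular medium at zero temperature, fix a steady source with a smooth pulse and $P>0$. As $T_{\rm FA}\to\infty$, the infimum of $\bar\tau$ over detectors satisfying (1) is*

$$(1+o(1))\sqrt{\frac{\log T_{\rm FA}}{\pi P}}. \tag{17}$$

The proof is in the SM. The evidence grows like $\pi Pt^2$, because each pulse becomes easier to distinguish from a vacuum fluctuation as it recedes into the past. Every such source is therefore within a factor $\sqrt{9/8}\approx1.06$ of the limit (7).

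*Conclusions*:— We have bounded the delay of every detector in a one-way equilibrium medium by the work of the source, at finite false alarm time. In regular media the bound under a power constraint is asymptotically exact. The limit is one of principle: for the energy of one 5 GHz photon and $T_{\rm FA}=1$ s, Eq. (6) gives about $0.1$ ns.

Several questions remain open. Lemma 1 and the detector (10) reach the time $L/2\pi E$, to leading order, with probability tending to one. We have not shown that the energy bound in (6) is attained in the mean. We also do not know the next term in (7), or how closely simple optical devices can approach (10). Finally, a detector that probes the source actively, as in the channel problem of [4], lies outside our model.

---

## SUPPLEMENTAL MATERIAL

### Facts from modular theory

We use four known results.

**(a) Tomita–Takesaki [20].** Let $\Omega$ be cyclic and separating for $\mathcal N$, with modular operator $\Delta$ and conjugation $J$. Then $\Delta^{is}\mathcal N\Delta^{-is}=\mathcal N$ and $J\mathcal NJ=\mathcal N'$. The modular operator of $\mathcal N'$ is $\Delta^{-1}$. For $Y\in\mathcal N$,

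$$\Delta^{1/2}Y\Omega=JY^*J\,\Omega,\qquad\text{so that}\qquad\|\Delta^{1/2}Y\Omega\|=\|Y^*\Omega\|. \tag{S1}$$

**(b) Araki [21].** Let $Y_j\in\mathcal A$, $\operatorname{Im}\zeta_j\ge0$ and $\sum_j\operatorname{Im}\zeta_j\le\beta/2$. Then the vector $e^{i\zeta_nH}Y_n\cdots e^{i\zeta_1H}Y_1\Omega$ is defined and has norm at most $\prod_j\|Y_j\|$. It is continuous in $\zeta$ on this set and holomorphic in its interior. For $\beta=\infty$ this is immediate from $H\ge0$.

**(c) Borchers [22].** In a regular medium with $\beta=\infty$, let $\Delta_t=e^{-K_t}$ be the modular operator of $\mathcal M_t$. Then $e^{isK_0}U_te^{-isK_0}=U_{te^{-2\pi s}}$.

Since $K_t=U_tK_0U_t^*$, it follows that $e^{isK_t}=U_{t(1-e^{-2\pi s})}e^{isK_0}$. Therefore

$$e^{isK_t}\mathcal M_re^{-isK_t}=\mathcal M_{t+e^{-2\pi s}(r-t)},\qquad K_t=K_0+2\pi tH\ \text{ on }\mathcal D, \tag{S2}$$

where $\mathcal D=\operatorname{Dom}H\cap\operatorname{Dom}K_0$. Thus $K_t$ generates dilations of time about $t$. The domain $\mathcal D$ is invariant under translations and dilations.

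**(d) Wiesbrock, Araki–Zsidó [23,24], in time-reversed form.** Let $\mathcal M_0\subset\mathcal A$ have the common cyclic and separating vector $\Omega$, and let $\Delta_{\mathcal A}^{is}\mathcal M_0\Delta_{\mathcal A}^{-is}\subset\mathcal M_0$ for $s\ge0$. Then there is $\hat H\ge0$, with $\hat H\Omega=0$, such that the algebras $\hat{\mathcal M}_x=e^{ix\hat H}\mathcal Ae^{-ix\hat H}$ increase with $x$ and $\hat{\mathcal M}_{-1}=\mathcal M_0$.

A regular thermal medium satisfies these hypotheses. By (c),

$$\hat K_0=\beta H,\qquad\mathcal M_t=\hat{\mathcal M}_{-e^{-2\pi t/\beta}}. \tag{S3}$$

The hatted objects form a regular medium at zero temperature.

Finally, every regular medium is mixing. For $Y\in\mathcal M_0$, each weak limit point of $\alpha_{-t}(Y)$ as $t\to\infty$ lies in $\bigcap_t\mathcal M_t$, and so equals $\omega(Y)$. By cyclicity, $U_t\to|\Omega\rangle\langle\Omega|$ weakly as $t\to\pm\infty$.

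### Tests for pulse trains

Let $Z=H$, or let $Z=K_t$ in the setting of (c). Let $V_1,\dots,V_n$ be unitaries localized in disjoint compact intervals, with $V_j\Omega\in\operatorname{Dom}Z$, and let $V$ be their product. Then $V\Omega\in\operatorname{Dom}Z$, and

$$V^*ZV\Omega=\sum_jV_j^*ZV_j\Omega. \tag{S4}$$

Indeed, put $V_j(s)=e^{isZ}V_je^{-isZ}$. For small $s$, factors with different indices commute, so

$$(e^{isZ}-1)V\Omega=\sum_j\prod_{i<j}V_i(s)\prod_{i>j}V_i\;(e^{isZ}-1)V_j\Omega.$$

Dividing by $s$ and letting $s\to0$ gives (S4).

Now take a regular medium at zero temperature. Let $u\in\mathcal M[\theta,1-\theta]$, with $0<\theta<1/2$, be a unitary with $u\Omega\in\mathcal D$ and energy $E_u>0$. For $t\ge N$, put

$$V_N=\prod_{j=0}^{N-1}\alpha_j(u),\qquad m=2\pi E_u\sum_{j=0}^{N-1}(t-j)\ \ge\ \pi E_uNt.$$

By (S4), $V_N\Omega$ lies in $\mathcal D$ and has energy $NE_u$.

**Lemma 3.** *The following hold as $N\to\infty$, uniformly in $t\ge N$.*

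*(i) $\|(K_t-m)V_N\Omega\|=o(m)$.*

*(ii) Fix $0<\delta<1/3$ and put $\kappa=e^{2\pi/\delta}$. For large $N$ there is a projection $\Pi\in\mathcal M[t-\kappa t,t]$ with $\omega(\Pi)\le e^{-(1-3\delta)m}$, such that $\|(1-\Pi)V_Nw\Omega\|=o(1)$ uniformly over unitaries $w\in\mathcal M_0$.*

**Proof.** By (S2) and (S4),

$$V_N^*(K_t-m)V_N\Omega=\sum_{j<N}U_ju^*K_0u\Omega+2\pi\sum_{j<N}(t-j)U_j\xi,\qquad\xi=u^*Hu\Omega-E_u\Omega.$$

The first sum has norm $O(N)$. Since $\xi\perp\Omega$, mixing and the mean ergodic theorem give $\|\sum_{j<n}U_j\xi\|=o(n)$. By partial summation, the second sum has norm $o(Nt)$. This proves (i).

For (ii), let $\Phi(y)=(1-\cos y)/\pi y^2$. This is a probability density with Fourier transform $(1-|\lambda|)_+$. Define

$$f(s)=\delta m\,\Phi(\delta ms)\,e^{-\delta^2ms^2/2}\,\mathbf 1_{|s|\le1/\delta},\qquad\hat f(\lambda)=\int f(s)e^{is\lambda}ds.$$

Without the cutoff, $\hat f(\lambda)$ would be the mean of $(1-|\lambda+g|/\delta m)_+$ over a centered Gaussian variable $g$ of variance $\delta^2m$. For $\lambda\le-2\delta m$, this mean is at most $\Pr(g\ge\delta m)\le e^{-m/2}$. The cutoff removes mass at most $e^{-m/2}$. Hence $|\hat f|\le1$ everywhere, and $|\hat f(\lambda)|\le2e^{-m/2}$ for $\lambda\le-2\delta m$.

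Set

$$B=\int f(s)\,e^{-ism}\,e^{isK_t}V_Ne^{-isK_t}\,ds.$$

By (S2), $B\in\mathcal M[t-\kappa t,t]$. Moreover $B\Omega=\hat f(K_t-m)V_N\Omega$. Splitting the spectrum of $K_t$ at $(1-2\delta)m$ and using (S1) twice,

$$\omega(BB^*)=\|e^{-K_t/2}\hat f(K_t-m)V_N\Omega\|^2\le e^{-(1-2\delta)m}+4e^{-m}\|e^{-K_t/2}V_N\Omega\|^2\le5e^{-(1-2\delta)m}.$$

Let $\Pi$ be the spectral projection of $BB^*$ for $[1/m,\infty)$. Then $\omega(\Pi)\le m\,\omega(BB^*)\le e^{-(1-3\delta)m}$ for large $N$, and $\|(1-\Pi)B\|\le m^{-1/2}$. It remains to show that $\|(V_N-B)w\Omega\|\to0$.

Fix $y>0$. For $|s|\le y/m$, the dilation moves the left end $\theta$ of the train by $O(t/m)=O(1/N)$. For large $N$, the operator $e^{isK_t}V_Ne^{-isK_t}$ therefore commutes with $w$, and

$$\big\|\big(e^{-ism}e^{isK_t}V_Ne^{-isK_t}-V_N\big)w\Omega\big\|=\big\|\big(e^{is(K_t-m)}-1\big)V_N\Omega\big\|=o(1)$$

by (i). The mass of $f$ on $|s|\le y/m$ tends to $I_y=\int_{-\delta y}^{\delta y}\Phi$, and its total mass is at most one. Thus $\limsup\|(V_N-B)w\Omega\|\le2(1-I_y)$. Now let $y\to\infty$. ∎

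### Proof of Lemma 1

First let $\beta=\infty$. We begin by constructing a smooth pulse. By regularity and (S2), $\mathcal M[\frac13,\frac23]$ contains a non-scalar self-adjoint operator. Average it over translations and dilations with a smooth weight supported near the identity. If the support is small enough, the result $Y$ is non-scalar and localized in $[\frac14,\frac34]$. Its orbit under the group is smooth in norm.

For small $\lambda\ne0$, the unitary $u=e^{i\lambda Y}$ is then non-scalar, and $u\Omega\in\mathcal D$. Its energy is positive. Otherwise mixing would give $u\Omega\in\mathbb C\Omega$, which is impossible because $\Omega$ is separating.

Apply Lemma 3 with $t=N/\delta$ and $w=1$, taking the least $N$ for which $(1-3\delta)m\ge h$. Then $m=(1+o(1))h/(1-3\delta)$ and $m\ge2\pi E_uNt(1-\delta)$.

Dilate $V_N$ and $\Pi$ about $0$ by the factor $r/t$. This preserves both error probabilities and gives the required localization. It multiplies the energy by $t/r$, so the energy becomes

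$$\frac{NE_ut}{r}\le\frac{(1+o(1))\,h}{2\pi r\,(1-\delta)(1-3\delta)}.$$

For $\delta$ small enough in terms of $\epsilon$, this proves the lemma. The choice of $N$ does not depend on $r$.

Now let $\beta<\infty$ and $q=e^{-2\pi r/\beta}$. Apply the case just proved to the hatted medium with lag $1-q$, and translate by $-1$. By (S3), this gives $V\in\hat{\mathcal M}[-1,-q]=\mathcal M[0,r]$, with $V\Omega\in\operatorname{Dom}\hat K_0=\operatorname{Dom}H$.

The test lies in $\hat{\mathcal M}[-q-\kappa(1-q),-q]$. In the original time, this interval ends at $r$ and has length

$$\frac\beta{2\pi}\log\big(1+\kappa(q^{-1}-1)\big)\le\kappa r,$$

by Bernoulli's inequality.

Since $V\in\hat{\mathcal M}_{-1}'$, Eq. (S1) gives $\|e^{\hat K_{-1}/2}V\Omega\|=1$. By Jensen's inequality, $\hat K_{-1}$ has nonpositive mean in $V\Omega$. Taking means in this vector,

$$\beta\langle H\rangle=\langle\hat K_{-1}\rangle+2\pi\langle\hat H\rangle\le\frac{(1+\epsilon)h}{1-q}.$$

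As $G(r)=\beta(1-q)$, this is the required bound. ∎

### Proof of Lemma 2

We first show that a projection $Q$ localized in an interval of length $d$ satisfies

$$\omega(Q\,\alpha_t(Q))\le\omega(Q)^2+(d/t)^2\,\omega(Q)\qquad(t>d). \tag{S5}$$

The method is that of Fredenhagen's cluster theorem [25]. Put $Y=Q-\omega(Q)$ and $g(t)=\langle Y\Omega,U_tY\Omega\rangle$. This function is holomorphic on

$$S=\{\operatorname{Re}t>0,\ 0<\operatorname{Im}t<\beta/2\}$$

and continuous on its closure. There $|g|\le\|Y\Omega\|^2\le\omega(Q)$, by $H\ge0$ or by (S1).

The function $g$ is real on $\partial S\setminus[0,d]$:

- On the imaginary axis it is nonnegative.
- For real $t\ge d$, the self-adjoint operators $Y$ and $\alpha_t(Y)$ commute.
- For finite $\beta$, we have $g(t+i\beta/2)=\omega(Y\,J\alpha_t(Y)J)$, and these two self-adjoint factors also commute.

Let $z(t)=\sinh^2(\pi t/\beta)$, or $z(t)=t^2$ if $\beta=\infty$. This maps $S$ conformally onto the upper half-plane. By Schwarz reflection, $g$ becomes a bounded holomorphic function of $z$ outside $[0,z(d)]$. By mixing, it vanishes at infinity. The Schwarz lemma on $|z|>z(d)$ gives $|g(t)|\le\omega(Q)z(d)/z(t)$. Convexity of $\sinh$ gives $z(d)/z(t)\le(d/t)^2$, which proves (S5).

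For the projection in the lemma, define $Q_0=Q$ and $Q_{l+1}=Q_l\,\alpha_{3\cdot4^lb}(Q_l)$. Then $Q_l$ is localized in an interval of length $4^lb$. It is a product of some of the commuting projections $\alpha_{jb}(Q)$ with $0\le j<4^l$. By (S5) and induction,

$$\omega(Q_{l+1})\le\big(\omega(Q_l)+\tfrac19\big)\,\omega(Q_l)\le\tfrac18\,\omega(Q_l).$$

The $n$th term in Lemma 2 is therefore at most $8^{-l}\omega(Q)$ for $4^l\le n<4^{l+1}$. The sum is at most $\sum_l3\cdot4^l8^{-l}\omega(Q)=6\,\omega(Q)$. ∎

### Proof of Theorem 3

A random seed can be absorbed into the medium as a classical register with zero Hamiltonian, so we assume that there is none.

Let $n$ be the number of times $s_j$ below $a$, and put $c_j=c(s_j)$, so that $c_{n+1}=0$. By (14), $\Theta$ vanishes beyond $a$. On $[0,a]$, the law of $T$ under $\mathbb P_0$ is its law in the vector $\Psi_n$. If $n=0$, the claim follows from $\phi\le e^\phi-1$. We therefore assume $n\ge1$.

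*Step 1: postponing the source.* For $\operatorname{Im}z\ge0$, put

$$\nu_j(z)=G^{-1}(c_jz)=-\frac\beta{2\pi}\log\Big(1-\frac{c_jz}\beta\Big),$$

or $\nu_j(z)=c_jz/2\pi$ if $\beta=\infty$. Complex logarithms have argument in $[-\pi,0]$, and we omit the finitely many points $z=\beta/c_j$. Since the $c_j$ are nonincreasing,

$$\beta/2\ge\operatorname{Im}\nu_1\ge\dots\ge\operatorname{Im}\nu_n\ge\nu_{n+1}=0.$$

Define

$$B_j=e^{i(\nu_j-\nu_{j+1})H},\qquad\Psi(z)=B_nu_n\cdots B_1u_1\Omega.$$

Factors $B_j$ with $c_j=c_{j+1}$ are the identity and can be dropped. By (b), $\Psi(z)$ is holomorphic in the upper half-plane, continuous up to the boundary, and of norm at most one. Also $\Psi(0)=\Psi_n$.

We claim that, for real $x$,

$$x\,\Theta(t)>1\quad\Longrightarrow\quad\Psi(x)\text{ and }\Omega\text{ give the same state on }\mathcal M_t. \tag{S6}$$

Let $1,\dots,l$ be the indices with $c_jx>\beta$. There are none at zero temperature. For these indices $\operatorname{Im}\nu_j=\beta/2$, and for the others $\nu_j$ is real and nonnegative. Hence

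$$\Psi(x)=\alpha_{\nu_n}(u_n)\cdots\alpha_{\nu_{l+1}}(u_{l+1})\,\Omega_l.$$

Here $\Omega_0=\Omega$, while for $l\ge1$ we have $\Omega_l=e^{-\beta H/2}v\Omega$ with $v$ a unitary in $\mathcal A$. In the latter case, (S1) gives $\Omega_l=Jv^*J\Omega$, and $Jv^*J$ is a unitary in $\mathcal A'\subset\mathcal M_t'$.

For $j>l$ we have $s_j+\nu_j\ge t$. This is clear if $s_j\ge t$. Otherwise it follows from $c_jx\ge G(t-s_j)$, which holds by (14). Thus $\alpha_{\nu_j}(u_j)\in\mathcal M_t'$. Altogether, $\Psi(x)$ is obtained from $\Omega$ by a unitary in $\mathcal M_t'$, which proves (S6).

*Step 2: the derivative is the work.* We show that, as $y\downarrow0$,

$$\langle\Psi_n,\Psi(iy)\rangle=1-\frac y{2\pi}\sum_{j=1}^n(c_j-c_{j+1})W_j+o(y). \tag{S7}$$

At $z=iy$ we have $\nu_j-\nu_{j+1}=iy(c_j-c_{j+1})/2\pi+O(y^2)$. The spectral measure of $H$ in $\Psi_j$ has a finite first absolute moment. For finite $\beta$, it also integrates $e^{-\beta\lambda}$ to one, by (S1). For $\operatorname{Im}\zeta\ge0$,

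$$|e^{i\zeta\lambda}-1|\le\min(2,|\zeta\lambda|)\,\max(1,e^{-\lambda\operatorname{Im}\zeta}).$$

Dominated convergence therefore gives

$$\langle\Psi_j,(B_j-1)\Psi_j\rangle=-\frac y{2\pi}(c_j-c_{j+1})W_j+o(y),\qquad\|(B_j-1)\Psi_j\|^2=o(y). \tag{S8}$$

Put $\Psi_0=\Omega$, $\Xi_n=\Psi_n$ and $\Xi_{j-1}=u_j^*B_j^*\Xi_j$. By (b), the vectors $\Xi_j$ are defined and have norm at most one. The numbers $g_j=\langle\Xi_j,\Psi_j\rangle$ satisfy $g_n=1$ and $g_0=\langle\Psi_n,\Psi(iy)\rangle$, and

$$g_{j-1}-g_j=\langle\Psi_j,(B_j-1)\Psi_j\rangle+\langle\Xi_j-\Psi_j,(B_j-1)\Psi_j\rangle.$$

If $g_j=1+O(y)$, then $\|\Xi_j-\Psi_j\|^2\le2-2\operatorname{Re}g_j=O(y)$. The last term is then $o(y)$, by (S8). Downward induction on $j$ proves (S7).

*Step 3: an analytic weight.* By Naimark's theorem, we may embed $\mathcal H$ in a larger space on which the measurement of $T$ is projective. Bounded functions of $T$ are then operators on that space. Define

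$$\mu_z(t)=\exp\Big[\frac{i\phi(t)}{2\pi}\log\big(1-z\Theta(t)\big)\Big],\qquad f(z)=\langle\Psi_n,\mu_z(T)\Psi(z)\rangle.$$

Since $|\mu_z|\le e^{\|\phi\|_\infty/2}$, the function $f$ is bounded and holomorphic in the upper half-plane.

For real $x$, set $\mu_x(t)=1$ where $x\Theta(t)=1$. For all but countably many $x$, this event has probability zero in $\Psi_n$. The same formula for $f$ therefore gives its boundary values almost everywhere.

We have $|\mu_x(t)|^2=e^{\phi(t)}$ if $x\Theta(t)>1$, and $|\mu_x(t)|^2=1$ otherwise. The set $\{t:x\Theta(t)>1\}$ is an initial interval. By (S6), the law of $T$ on this interval is the same in $\Psi(x)$ as in $\Omega$. Hence

$$|f(x)|^2\le\|\mu_x(T)\Psi(x)\|^2\le1+\chi(x),\qquad\chi(x)=\mathbb E_\infty\big[(e^{\phi(T)}-1)\mathbf 1_{x\Theta(T)>1}\big].$$

*Step 4: comparison.* The logarithm of the modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values. Using $\log(1+\chi)\le\chi$,

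$$\frac1y\log|f(iy)|^2\le\frac1\pi\int_{\mathbb R}\frac{\chi(x)}{x^2+y^2}\,dx.$$

The function $\chi$ is bounded and vanishes when $x\Theta(0)\le1$. As $y\downarrow0$, the right side therefore tends to

$$\frac1\pi\int_0^\infty\frac{\chi(x)}{x^2}\,dx=\frac1\pi\,\mathbb E_\infty\big[\Theta(T)(e^{\phi(T)}-1)\big].$$

On the left, $\mu_{iy}=1+y\Theta\phi/2\pi+O(y^2)$ uniformly, and $\Psi(iy)\to\Psi_n$. By (S7), the left side tends to

$$\frac1\pi\Big(\mathbb E_0[\Theta(T)\phi(T)]-\sum_{j=1}^n(c_j-c_{j+1})W_j\Big).$$

This proves (15). ∎

### Change point with steady sources

We prove Theorem 4. Choose the unit of time so that $\ell=1$, which changes $L$ only by a constant. We use Lemma 3 with $t=N$, so that $m=\pi PN(N+1)$.

For achievability, fix a small $\delta>0$. Take the least $N$ with $(1-3\delta)m\ge(1+\delta)L$, and let $\Pi_1$ be the test of Lemma 3. Apply that lemma again with parameter $1/4$, to obtain $N_*=O(\sqrt L)$, with $N_*\ge N$, and a test $\Pi_*\in\mathcal M[N_*-\kappa N_*,N_*]$ with $\omega(\Pi_*)\le e^{-3L}$.

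Use the detector (10) with $k=1$, $r_1=N$ and $a=N_*$. It satisfies (1) as before. By Lemma 3 and (11), it rings within time $N+\eta$ of the change with probability $1-o(1)$.

For the tail, put

$$n_0=\lceil\kappa N_*\rceil,\qquad b=n_0+N_*+1,\qquad w=\prod_{j=-n_0}^{-1}\alpha_j(u).$$

The integer $b$ is a multiple of $\eta$. For large $L$ the grid offset satisfies $x<\eta<\theta$, so $\alpha_x(\Pi_*)$ commutes with $\alpha_j(u)$ unless $-n_0\le j<N_*$. Define

$$Q=(V_{N_*}w)^*\,\big(1-\alpha_x(\Pi_*)\big)\,V_{N_*}w.$$

This projection is localized in $[-n_0,N_*+1]$, an interval of length $b$. By Lemma 3 and (11), $\omega(Q)=o(1)$.

For $j\ge1$, conjugating $1-\alpha_{jb+x}(\Pi_*)$ by the unitaries of the source gives exactly $\alpha_{jb}(Q)$. Hence (12) and (13) hold with $t_1=N$ and $b=O(\sqrt L)$. This gives $\bar\tau\le N+o(\sqrt L)$, and letting $\delta\to0$ yields the upper bound in (17).

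For the converse, fix $0<\epsilon<1$ and take $N=\lfloor(1-\epsilon)\sqrt{L/\pi P}\rfloor$. Then $m\le(1-\epsilon)L$ for large $L$. Write $V_N\Omega=\psi_-+\psi_+$, splitting the spectrum of $K_N$ at $h=(1-\epsilon/2)L$. By Lemma 3(i), the upper part satisfies $\|\psi_+\|=o(1)$.

For any detector obeying (1), Eq. (S1) gives

$$|\langle F_NV_N\Omega,\psi_-\rangle|\le\|\Delta_N^{1/2}F_NV_N\Omega\|\,\|\Delta_N^{-1/2}\psi_-\|\le\|F_N\Omega\|\,e^{h/2}\le\sqrt N\,e^{-\epsilon L/4}.$$

Thus $\mathbb P_0(T\le N)=\langle F_NV_N\Omega,V_N\Omega\rangle=o(1)$, uniformly over detectors. It follows that $\bar\tau\ge\mathbb E_0T\ge(1-o(1))N$. Letting $\epsilon\to0$ completes the proof. ∎
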